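# Inner, Outer, and Richness Diversity: Relations That Are Tight up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the outer diversity of every preference domain equals, up to absolute constant factors, a weighted sum of $k$-Kemeny scores, provided that rankings are weighted by their popularity and swaps are counted with a trimmed quadratic norm. With ordinary $k$-Kemeny scores, the analogous sum $I$ places outer diversity between constant multiples of $I$ and $I^{2/3}$, and no function of these scores achieves a better exponent. We also give tight polynomial bounds in terms of the VC dimension of the sets of top-ranked candidates. In particular, the single-peaked domain over $m$ candidates has outer diversity $\Theta(1/\sqrt m)$.

## 1 Introduction

An ordinal election asks each voter for a ranking of $m$ candidates, and a *preference domain* specifies which rankings may be submitted. Restrictions such as single-peakedness make aggregation easier, but they limit what the voters can express. Diversity measures quantify how much freedom remains. There are three main kinds.

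**Richness Diversity.** One counts the patterns that occur in the rankings, such as the sets of candidates that can be placed on top [1, 11].

**Inner Diversity.** One measures how hard the rankings are to cluster. The $k$-Kemeny score is the number of swaps of adjacent candidates needed to reduce them to $k$ distinct ones [7, 8].

**Outer Diversity.** One measures how close a uniformly random ranking is, on average, to the domain [9].

Experiments suggest that the last two notions are connected. Faliszewski et al. [7] found that a weighted sum of $k$-Kemeny scores is strongly correlated with proximity to the uniform election. Faliszewski, Sornat, Szufa, and Wąs [9], who introduced outer diversity, found that the two notions order the standard domains over eight candidates almost identically. They asked for a formal relation, and noted that there is no satisfactory way to aggregate the scores for different $k$. The limit of outer diversity has since been determined for polynomial-size domains and for three special domains, but it was left open for the single-peaked one [6].

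We relate all three notions. The constants in our bounds depend neither on the domain nor on $m$. Our contributions are these:

1. We characterize outer diversity up to constant factors (Theorem 3.1). It is of the order of
$$\sum_{k\ge 1}\frac{\kappa^*_k}{k\sqrt{\log 2k}},$$
where $\kappa_k^*$ is a *trimmed* $k$-Kemeny score of the domain, with rankings weighted by popularity in the sense of [9]. In this score, each vote may ignore $\lfloor\log k\rfloor$ candidates and pays the Euclidean norm of the swap counts of the others. Outer diversity is also of the order of a linear statistic, which we call the *Borda width*. Both statements extend to arbitrary elections, with an additive $1/\sqrt m$ in the upper bound.

2. We determine how much ordinary $k$-Kemeny scores reveal (Theorems 5.1 and 5.2). The same weights give an index $I$ such that the outer diversity of a domain lies between constant multiples of $I$ and $I^{2/3}$. No index does better: two domains can have identical $k$-Kemeny scores for all $k$, yet outer diversities of orders $x$ and $x^{2/3}$, for arbitrarily small $x$.

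3. If the sets of top-ranked candidates have VC dimension $d\ge2$, then outer diversity lies between constant multiples of $(d/m)^2$ and $\sqrt{d/m}$. Both orders occur (Theorem 6.1). This gives the order of the outer diversity of the single-peaked domain and of several others.

Hence, as $m$ grows, our measures of the three kinds vanish on exactly the same sequences of domains. The constants that we obtain are not small, so our results concern orders of magnitude. They do not compare particular domains over few candidates.

Our main external tools are the Bernoulli theorem of Bednorz and Latała [2] and the majorizing measure theorem of Talagrand [14]. These concern linear forms in independent variables, whereas the swap distance from a random ranking is a sum over dependent pairs. In statistical ranking, the nonlinear part of such sums is controlled through assumptions on the class, such as bounded VC dimension [3]. We show that for every set of rankings, the expected maximum of the whole sum is within a constant factor of that of a linear form. Further related work is credited where it is used. One proof is deferred to the appendix.

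## 2 Preliminaries

Logarithms are binary. We write $x\lesssim y$ if $x\le Ky$ for an absolute constant $K$, and $x\asymp y$ if $x\lesssim y\lesssim x$. By $\varepsilon$ we denote a vector of independent, uniformly random signs.

### 2.1 Rankings, Domains, and Elections

Let $C$ be a set of $m\ge2$ candidates and let $M=\binom m2$. A *domain* is a nonempty set of rankings of $C$. An *election* is a nonempty finite multiset of rankings, called votes. We identify it with the distribution of a random vote. A *$D$-election* has all its votes in the domain $D$. The *Borda vector* $B(v)\in\mathbb R^C$ gives, for each candidate, the number of candidates that $v$ ranks below it.

A *tournament* $h$ assigns a sign $h_{ab}=-h_{ba}$ to each two distinct candidates. A ranking $v$ is the tournament with $v_{ab}=1$ whenever $a\succ_v b$. Let $G(h,h')$ be the graph on $C$ whose edges are the pairs on which $h$ and $h'$ disagree. Its number of edges is the *swap distance* $\mathrm{swap}(h,h')$. We put
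$$\langle h,h'\rangle=\sum_{\{a,b\}}h_{ab}h'_{ab}=M-2\,\mathrm{swap}(h,h').$$

For a graph $G$ on $C$, let $\|G\|=(\sum_c\deg(c)^2)^{1/2}$. For $X\subseteq C$, we obtain $G-X$ by removing the edges that meet $X$. The triangle and Cauchy–Schwarz inequalities give two facts:

- **(G1)** If each edge of $G$ belongs to $G'$ or $G''$, then $\|G\|\le\|G'\|+\|G''\|$.
- **(G2)** At most $\sqrt{|X|}\,\|G\|$ edges of $G$ meet $X$.

### 2.2 Outer Diversity and Popularity

Let $u$ be a uniformly random ranking. The *outer diversity* of a domain $D$ is
$$\mathrm{out}(D)=1-\tfrac2M\,\mathbb E\min_{v\in D}\mathrm{swap}(u,v)=\tfrac1M\,\mathbb E\max_{v\in D}\langle u,v\rangle .$$
For an election $E$, we let $\mathrm{out}(E)=\frac1M\max\mathbb E\langle u,v\rangle$, where the maximum is over all couplings of $u$ with a random vote $v$ of $E$. Equivalently, $\mathrm{out}(E)=1-\frac2M d_{\mathrm{swap}}(E,\mathrm{UN})$, where $d_{\mathrm{swap}}$ is the isomorphic swap distance as normalized in [9], and $\mathrm{UN}$ contains every ranking once.

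The *popularity election* $D^{\mathrm{pop}}$ is the distribution of the member of $D$ closest to $u$, with ties broken uniformly at random. It weights each ranking by its popularity, as defined in [9]. Directly from the definitions (compare [9, Proposition 3.1]),
$$\mathrm{out}(D)=\mathrm{out}(D^{\mathrm{pop}})=\max_{E\text{ a }D\text{-election}}\mathrm{out}(E).\tag{1}$$

### 2.3 $k$-Kemeny Scores

The normalized *$k$-Kemeny score* of an election $E$ is
$$\kappa_k(E)=\tfrac1M\min_{1\le|R|\le k}\mathbb E\min_{r\in R}\mathrm{swap}(v,r),$$
where $R$ ranges over sets of rankings and $v$ is a random vote. The diversity index of [7] is $\mathrm{div}(E)=\sum_{k\ge1}\kappa_k(E)/k$.

## 3 Inner Diversity and Borda Width

The swap distance is half of the sum of the degrees in $G(u,v)$. We replace this sum by a Euclidean norm, and allow a few candidates to be ignored.

**Definition 3.1.** For rankings $u,v$ and an integer $p\ge0$, let $q_p(u,v)=\min_{|X|\le p}\|G(u,v)-X\|$. The *trimmed $k$-Kemeny score* of $E$ is
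$$\kappa^*_k(E)=\tfrac1M\min_{1\le|R|\le k}\mathbb E\min_{r\in R}q_{\lfloor\log k\rfloor}(v,r).$$

This score is nonincreasing in $k$ and vanishes for $k\ge2^m$. By (G1),
$$q_{p+p'}(u,r)\le q_p(u,v)+q_{p'}(v,r).\tag{2}$$

**Definition 3.2.** Let $w_k=1/(k\sqrt{\log 2k})$. The *inner diversity* and the *trimmed inner diversity* of $E$ are
$$\mathrm{in}(E)=\frac1{\sqrt m}\sum_{1\le k<2^m}w_k\,\kappa_k(E),\qquad \mathrm{in}^*(E)=\sum_{1\le k<2^m}w_k\,\kappa_k^*(E).$$

The factor $1/\sqrt m$ puts the two indices on the same scale. Indeed, if all candidates take part in equally many swaps, then $q_0(u,v)=2\,\mathrm{swap}(u,v)/\sqrt m$.

Our last notion describes a voter who approves a random set of candidates and wants them to get as many Borda points as possible.

**Definition 3.3.** The *Borda width* of a domain $D$ is $\mathrm{bw}(D)=\frac1M\mathbb E\max_{v\in D}\varepsilon\cdot B(v)$. For an election $E$, we let $\mathrm{bw}(E)=\frac1M\max\mathbb E\,\varepsilon\cdot B(v)$, with the maximum over all couplings of $\varepsilon$ with a random vote $v$.

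As in (1), $\mathrm{bw}(D)$ is the largest value of $\mathrm{bw}(E)$ over $D$-elections. We can now state the main result, which is proved in Section 4.

**Theorem 3.1.** *For every domain $D$,*
$$\mathrm{out}(D)\asymp\mathrm{in}^*(D^{\mathrm{pop}})\asymp\sup_{E\text{ a }D\text{-election}}\mathrm{in}^*(E)\asymp\mathrm{bw}(D).$$
*For every election $E$,*
$$\mathrm{in}^*(E)\lesssim\mathrm{bw}(E)\le\mathrm{out}(E)\lesssim\mathrm{in}^*(E)+1/\sqrt m .$$

Only about $\log m$ values of $k$ matter in our indices. Let $p_n=2^n-1$ and $k_n=2^{p_n}$, so that $k_0,k_1,k_2,k_3,\ldots$ are $1,2,8,128,\ldots$. Let $N$ be the least $n$ with $p_n\ge m$. Then $2^{N-1}\le m<2^N$.

For $k_n\le k<k_{n+1}$ we have $2^n\le\log2k<2^{n+1}$, and the sum of $1/k$ over this range lies between $2^{n-1}$ and $2^n$. So the weights $w_k$ in this range sum to $\asymp2^{n/2}$. Since the scores are nonincreasing and $w_1=1$, we obtain
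$$\mathrm{in}^*(E)\asymp\sum_{n<N}2^{n/2}\kappa^*_{k_n}(E),\qquad \mathrm{in}(E)\asymp\sum_{n<N}\frac{2^{n/2}}{\sqrt m}\,\kappa_{k_n}(E).\tag{3}$$
In particular, $\mathrm{in}(E)\lesssim\kappa_1(E)\le1$.

We also trim vectors. Let $\|x\|_{(p)}$ be the Euclidean norm of $x$ after setting its $p$ coordinates of largest absolute value to zero. Then $\|x+y\|_{(p+p')}\le\|x\|_{(p)}+\|y\|_{(p')}$. The next estimate is standard.

**Lemma 3.2.** *Every vector $x$ satisfies $\sum_{n\ge0}2^{n/2}\|x\|_{(p_n)}\le7\|x\|_1$.*

*Proof.* Let $y_1\ge y_2\ge\cdots$ be the absolute values of the coordinates, padded with zeros. Splitting them into dyadic blocks gives $\|x\|_{(p_n)}\le\sum_{j\ge n}2^{j/2}y_{2^j}$. Since $\sum_{n\le j}2^{n/2}\le3.5\cdot2^{j/2}$, the sum in question is at most $3.5\sum_j2^jy_{2^j}\le7\|x\|_1$. ∎

## 4 Characterizing Outer Diversity

### 4.1 The Lower Bound

We first compare outer diversity with Borda width.

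**Lemma 4.1.** *Every election satisfies $\mathrm{bw}(E)\le\mathrm{out}(E)$. Hence every domain satisfies $\mathrm{bw}(D)\le\mathrm{out}(D)$.*

*Proof.* Take a coupling of $\varepsilon$ and $v$. Let $u$ list the candidates with sign $+1$ in a random order, followed by the others in a random order. By symmetry, $u$ is uniform. Moreover, $\mathbb E[u_{ab}\mid\varepsilon,v]=(\varepsilon_a-\varepsilon_b)/2$. Thus
$$\mathbb E\langle u,v\rangle=\tfrac12\,\mathbb E\sum_a\varepsilon_a\sum_{b\ne a}v_{ab}=\tfrac12\,\mathbb E\sum_a\varepsilon_a\big(2B(v)_a-m+1\big)=\mathbb E\,\varepsilon\cdot B(v).\qquad∎$$

The next lemma is a trimmed, quadratic analogue of the Diaconis–Graham inequality [4].

**Lemma 4.2.** *For all rankings $u,v$ and all $p\ge0$, we have $q_p(u,v)\le4\|B(u)-B(v)\|_{(p)}$.*

*Proof.* Let $x=B(u)$, $y=B(v)$, and $\delta=x-y$. Fix $X\subseteq C$ and let $G=G(u,v)-X$. If $\{a,b\}$ is an edge of $G$, then $x_a-x_b$ and $y_a-y_b$ have opposite signs, so
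$$|x_a-x_b|+|y_a-y_b|\le|\delta_a|+|\delta_b|.$$
We sum this over the edges of $G$. The coordinates of $x$ are distinct integers, so the sum of $|x_a-x_b|$ over the neighbors $b$ of $a$ is at least $\sum_{i=1}^{\deg(a)}\lceil i/2\rceil\ge\deg(a)^2/4$. The same holds for $y$. Each edge has two endpoints, so the left-hand sides add up to at least $\|G\|^2/4$. The right-hand sides add up to
$$\sum_{a\notin X}\deg(a)|\delta_a|\le\|G\|\Big(\sum_{a\notin X}\delta_a^2\Big)^{1/2}.$$
Hence $\|G\|\le4(\sum_{a\notin X}\delta_a^2)^{1/2}$, and it remains to minimize over $X$. ∎

The following proposition says that a random vector which cannot be strongly correlated with random signs can be clustered well. We derive it from [2, 14] in Appendix A. Liu and Zadik [12] give a related, two-sided description of the quantity $\beta$ below, in terms of a rate-distortion integral. We need a version with hard bounds on the numbers of centers.

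**Proposition 4.3.** *Let $t$ be a random vector with finite support $T$, and let $\beta$ be the maximum of $\mathbb E\,\varepsilon\cdot t$ over all couplings. Then there are nonempty sets $R_n\subseteq T$ with $|R_n|\le k_n$ such that*
$$\mathbb E\sum_{n\ge0}2^{n/2}\min_{r\in R_n}\|t-r\|_{(p_n)}\lesssim\beta .$$

We apply it to the Borda vector of a random vote. By Lemma 4.2 and (3), every election satisfies
$$\mathrm{in}^*(E)\lesssim\mathrm{bw}(E).\tag{4}$$

### 4.2 The Upper Bound

The norm $\|G\|$ is useful because it controls the fluctuations of the agreement with a random ranking.

**Lemma 4.4.** *Let $h,h'$ be tournaments, let $\sigma=\|G(h,h')\|$, and let $\xi=\langle u,h'\rangle-\langle u,h\rangle$ for a uniformly random ranking $u$. Then $\Pr[\xi>\lambda\sigma]\le e^{-\lambda^2/8}$ for $\lambda\ge0$, and $\mathbb E(\xi-\lambda\sigma)_+\le\sigma e^{-\lambda^2/8}$ for $\lambda\ge4$.*

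*Proof.* Generate $u$ by sorting independent uniform numbers from $[0,1]$, one per candidate. Then $\mathbb E\xi=0$, and changing the number of a candidate $c$ changes $\xi$ by at most $4\deg(c)$. The bounded differences inequality [13] gives the first claim, and integrating it gives the second. ∎

We would like to approach each vote through its centers at levels $n=0,1,\ldots,N$, and take a union bound at each level. The obstacle is that the ignored candidates depend on the vote. Recording them would multiply the number of cases at level $n$ by up to $m^{2^n}$.

Instead, we freeze only those candidates that can be identified from the centers alone, at the price of passing through nontransitive tournaments. A similar freezing of coordinates is used for linear forms in [2, Theorem 3.1]. Let $\Delta(E)$ be the largest value of $q_0$ between two votes of $E$.

**Lemma 4.5.** *For every election $E$, one can assign tournaments $h_0,\ldots,h_N$ to each vote $v$ so that, with $\sigma_n=\|G(h_{n-1},h_n)\|$:*

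1. *$h_0$ is the same for all votes, and $(h_0,\ldots,h_n)$ takes at most $k_{n+1}$ values;*
2. *$\sigma_n\le4\Delta(E)$ for all votes and all $n\ge1$;*
3. *$\mathbb E\big[\mathrm{swap}(v,h_N)+\sum_{n=1}^N2^{n/2}\sigma_n\big]\lesssim M\cdot\mathrm{in}^*(E)$.*

*Proof.* For $0\le n\le N$, let $R_n$ be a set of rankings attaining $\kappa^*_{k_n}(E)$. For a vote $v$, choose $r_n\in R_n$ and a set $X_n$ of at most $p_n$ candidates that minimize
$$a_n=a_n(v)=\|G(v,r_n)-X_n\|.$$
We have $X_0=\varnothing$, and we take $X_N=C$. By (3),
$$\mathbb E\sum_{n=0}^N2^{n/2}a_n\lesssim M\cdot\mathrm{in}^*(E).\tag{5}$$

For $n\ge1$, let $Y_n$ be a set of at most $p_{n+1}$ candidates attaining $q_{p_{n+1}}(r_{n-1},r_n)$, chosen by a rule that depends only on $r_{n-1}$ and $r_n$. Put
$$H_n=G(r_{n-1},r_n)-(Y_1\cup\cdots\cup Y_n).$$
Let $h_0=r_0$, and obtain $h_n$ from $h_{n-1}$ by reversing the edges of $H_n$. By induction, $h_n$ agrees with $r_n$ on every pair disjoint from $Y_1\cup\cdots\cup Y_n$. Since $p_{n-1}+p_n\le p_{n+1}$, inequality (2) gives
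$$\sigma_n=\|H_n\|\le a_{n-1}+a_n.\tag{6}$$

The sequence $(h_0,\ldots,h_n)$ is determined by $(r_0,\ldots,r_n)$. We have $k_0=1$ and $k_0k_1\cdots k_n\le k_{n+1}$, which proves the first claim.

A single vote may serve as the only center, so $\mathbb Ea_n\le\Delta(E)$. Thus some vote $v'$ has $a_n(v')\le\Delta(E)$. By (2), every vote $v$ has $a_n(v)\le q_0(v,v')+a_n(v')\le2\Delta(E)$. Together with (6), this proves the second claim.

For the third claim, let $Z_n=X_0\cup\cdots\cup X_n\cup Y_1\cup\cdots\cup Y_n$. Then $Z_0=\varnothing$, $Z_N=C$, and $|Z_n|\le6\cdot2^n$. Consider a pair $e$ on which $v$ and $h_N$ disagree, and let $j\ge1$ be the first index such that $e$ meets $Z_j$. Since $e$ is disjoint from $Z_{j-1}$, the tournaments $h_{j-1}$ and $r_{j-1}$ agree on $e$. There are two cases:

- If $v$ and $r_{j-1}$ disagree on $e$, then $e$ is an edge of $G(v,r_{j-1})-X_{j-1}$ that meets $Z_j$.
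- Otherwise, $h_{j-1}$ and $h_N$ disagree on $e$. Then, for some $n\ge j$, the pair $e$ is an edge of $H_n$ that meets $Z_n$.

By (G2),
$$\mathrm{swap}(v,h_N)\le\sum_{n=1}^N\sqrt{6\cdot2^n}\,(a_{n-1}+\sigma_n).$$
The third claim now follows from (5) and (6). ∎

*Proof of Theorem 3.1.* Fix an election $E$, the tournaments from Lemma 4.5, and any coupling of a uniform ranking $u$ with a random vote $v$. Then $\mathbb E\langle u,h_0\rangle=0$ and
$$\langle u,v\rangle\le\langle u,h_0\rangle+\sum_{n=1}^N\big(\langle u,h_n\rangle-\langle u,h_{n-1}\rangle\big)+2\,\mathrm{swap}(v,h_N).$$
Let $\lambda_n=6\cdot2^{n/2}$. The $n$-th term of the sum is at most
$$\lambda_n\sigma_n+\sum_{(h,h')}\big(\langle u,h'\rangle-\langle u,h\rangle-\lambda_n\|G(h,h')\|\big)_+,$$
where $(h,h')$ ranges over the at most $k_{n+1}\le4^{2^n}$ possible values of $(h_{n-1},h_n)$. The sums over $(h,h')$ depend only on $u$, so their expectations do not depend on the coupling. By Lemma 4.4, these expectations total at most
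$$4\Delta(E)\sum_{n\ge1}\big(4e^{-4.5}\big)^{2^n}\le\Delta(E)/100.$$
Lemma 4.5 bounds the remaining terms. Hence, for an absolute constant $K$,
$$\mathrm{out}(E)\le K\cdot\mathrm{in}^*(E)+\frac{\Delta(E)}{100M}.\tag{7}$$
We always have $\Delta(E)\le(m-1)\sqrt m=2M/\sqrt m$. With (4) and Lemma 4.1, this proves the statement about elections.

Now let $D$ be a domain and let $v,v'\in D$. By Khintchine's inequality and Lemma 4.2,
$$M\cdot\mathrm{bw}(D)\ge\tfrac12\,\mathbb E\big|\varepsilon\cdot(B(v)-B(v'))\big|\ge\tfrac14\|B(v)-B(v')\|_2\ge\tfrac1{16}\,q_0(v,v').\tag{8}$$
So $\Delta(D^{\mathrm{pop}})\le16M\cdot\mathrm{out}(D)$. By (1), for $E=D^{\mathrm{pop}}$ the last term of (7) can be absorbed into the left-hand side. This gives $\mathrm{out}(D)\lesssim\mathrm{in}^*(D^{\mathrm{pop}})$. Conversely, every $D$-election satisfies $\mathrm{in}^*(E)\lesssim\mathrm{bw}(E)\le\mathrm{bw}(D)\le\mathrm{out}(D)$. ∎

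**Remark 4.1.** Theorem 3.1 fails without trimming. Let $D$ consist of the $m$ rankings obtained from a fixed one by moving one candidate to the top, and let $E$ contain each of them once. Then $\mathrm{out}(D)\le4/m$. For large $m$, the votes that move a candidate from the lower half are at pairwise $q_0$-distance $\gtrsim m$. So the untrimmed scores are $\gtrsim1/m$ for all $k\le m/4$, and their weighted sum is $\gtrsim\sqrt{\log m}/m$.

## 5 Ordinary $k$-Kemeny Scores

### 5.1 Two-Sided Bounds

We now return to the swap distance itself.

**Theorem 5.1.** *Every election satisfies $\mathrm{in}(E)\lesssim\mathrm{in}^*(E)\lesssim\mathrm{in}(E)^{2/3}$. Consequently, for every domain $D$ and every election $E$,*
$$\mathrm{in}(D^{\mathrm{pop}})\lesssim\mathrm{out}(D)\lesssim\mathrm{in}(D^{\mathrm{pop}})^{2/3},\qquad \mathrm{in}(E)\lesssim\mathrm{out}(E)\lesssim\mathrm{in}(E)^{2/3}+1/\sqrt m .$$

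*Proof.* By Theorem 3.1, it suffices to prove the first sentence. Let $I=\mathrm{in}(E)$ and $t_n=2^{n/2}/\sqrt m$.

For the lower bound, take the tournaments from Lemma 4.5. Fix $n<N$ and let $j=\max(n-1,0)$, so that $h_j$ takes at most $k_n$ values. Replace each of these values by a closest ranking. Since $v$ is itself a ranking, this at most doubles the distance from $v$. By (G2),
$$M\kappa_{k_n}\le2\,\mathbb E\,\mathrm{swap}(v,h_j)\le2\,\mathbb E\Big[\mathrm{swap}(v,h_N)+\sqrt m\sum_{i>j}\sigma_i\Big].$$
We multiply by $t_n$ and sum over $n<N$. Since $\sum_{n<N}t_n\lesssim1$ and $\sqrt m\sum_{n\le i}t_n\lesssim2^{i/2}$, formula (3) and the third claim of Lemma 4.5 give $I\lesssim\mathrm{in}^*(E)$.

For the upper bound, (3) gives
$$\kappa_{k_n}\lesssim I/t_n\qquad\text{for }n<N.\tag{9}$$
Let $J$ be the least $n<N$ with $t_n\ge I^{1/3}$, or $N-1$ if there is none. In both cases $t_J\gtrsim I^{1/3}$, because $t_{N-1}\ge1/\sqrt2$ and $I\lesssim1$.

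Consider first the levels below $J$. We have $q_0(v,r)^2\le2(m-1)\,\mathrm{swap}(v,r)$, so Jensen's inequality gives $\kappa^*_k\le2\sqrt{\kappa_k/m}$. By (9),
$$\sum_{n<J}2^{n/2}\kappa^*_{k_n}\lesssim\sum_{n<J}\sqrt{It_n}\lesssim I^{2/3}.$$

At all levels $n\ge J$, we use the centers attaining $\kappa_{k_J}$. Let $r$ be the center closest to $v$, and let $x$ be the degree vector of $G(v,r)$. Then $q_p(v,r)\le\|x\|_{(p)}$ and $\|x\|_1=2\,\mathrm{swap}(v,r)$. By Lemma 3.2 and (9),
$$\sum_{n\ge J}2^{n/2}\kappa^*_{k_n}\le14\,\kappa_{k_J}\lesssim I/t_J\lesssim I^{2/3}.$$
Adding the two bounds and using (3) completes the proof. ∎

### 5.2 The Exponent Is Optimal

The gap in Theorem 5.1 is not caused by our choice of weights. Ordinary Kemeny scores cannot tell whether swaps are concentrated on a few candidates or spread over many.

**Theorem 5.2.** *For all integers $s\ge4$ and $\ell\ge2$, there are domains $D_1,D_2$ over $m=2\ell s^2$ candidates such that:*

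1. *in each domain, all rankings are equally popular;*
2. *$\kappa_k(D_1^{\mathrm{pop}})=\kappa_k(D_2^{\mathrm{pop}})$ for every $k$;*
3. *$\mathrm{out}(D_1)\asymp s^{-1}$ and $\mathrm{out}(D_2)\asymp s^{-3/2}$.*

*Hence, if $F$ is any function of $m$ and the $k$-Kemeny scores, and $F(D^{\mathrm{pop}})\lesssim\mathrm{out}(D)\lesssim F(D^{\mathrm{pop}})^\alpha$ for all domains $D$, then $\alpha\le2/3$.*

*Proof.* We first define a gadget $\Gamma(\ell,s,z)$. It has blocks $P_1,\ldots,P_\ell,Q_1,\ldots,Q_\ell$ of $s$ candidates each and a block $Z$ of $z$ candidates. Each block has a fixed internal order. For each $\tau\in\{\pm1\}^\ell$ the gadget has one ranking, which consists of an upper part followed by a lower part:

- The upper part starts as $Z$. We add $P_1,\ldots,P_\ell$ in turn, putting $P_i$ at its top if $\tau_i=1$ and at its bottom otherwise.
- The lower part starts empty. We add $Q_\ell,\ldots,Q_1$ in turn, by the same rule.

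The sign $\tau_i$ decides the order of exactly
$$s\big(z+(i-1)s\big)+(\ell-i)s^2=s\big(z+(\ell-1)s\big)$$
pairs. These sets of pairs are disjoint, and every other pair has a fixed order.

Let $D_2$ consist of $s$ copies of $\Gamma(\ell,s,0)$, on disjoint candidate sets and with separate signs, placed one after another. Let $D_1$ be $\Gamma(\ell s,1,z)$ with $z=(\ell-1)s^2-\ell s+1$. We have $z\ge m/8$ and $2\ell s+z\le m$, and we complete $D_1$ to $m$ candidates by a fixed suffix. Both domains have $\ell s$ signs, each of which decides $(\ell-1)s^2$ pairs.

In either domain, the ranking $v_\tau$ satisfies $\langle u,v_\tau\rangle=W_0+\sum_i\tau_iW_i$, where $W_0$ comes from the fixed pairs and has mean zero. Each other $W_i$ is a sum of two terms, one for each of the two blocks that $\tau_i$ moves. Such a term depends only on how $u$ interleaves the block with the union of the earlier blocks of its part, and it changes sign when this interleaving is reversed. For uniform $u$, all these interleavings are independent and uniform. So the $W_i$ with $i\ge1$ are independent and symmetric. It follows that the best $\tau$ is uniformly distributed, which proves the first claim. It also follows that
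$$M\cdot\mathrm{out}(D_j)=\sum_{i\ge1}\mathbb E|W_i|.$$

For any group of votes, taking the majority value of each sign gives a member of the domain that agrees with a weak majority on every pair. So optimal centers can be chosen from the domain. In both domains, the swap distance is $(\ell-1)s^2$ times the Hamming distance of the sign vectors. This proves the second claim.

In $D_1$, one term of $W_i$ compares a single candidate with $n\ge z$ others, so it is uniform on $\{-n,-n+2,\ldots,n\}$. The other term is independent of it and has mean zero. Thus $\mathbb E|W_i|\ge z/2$, and $\mathrm{out}(D_1)\ge\ell sz/m^2\ge1/(16s)$.

In $D_2$, the pairs decided by one sign form a graph with $2s$ vertices of degree at most $\ell s$, and at most $\ell s$ further vertices of degree $s$. Its norm is $\lesssim\ell s^{3/2}$. By Lemma 4.4, $\mathbb E|W_i|\lesssim\ell s^{3/2}$, so $\mathrm{out}(D_2)\lesssim s^{-3/2}$.

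Finally, let $I$ be the common inner diversity of the two popularity elections. By Theorem 5.1,
$$s^{-1}\lesssim\mathrm{out}(D_1)\lesssim I^{2/3}\lesssim\mathrm{out}(D_2)^{2/3}\lesssim s^{-1},$$
which proves the third claim. The statement about $F$ follows by letting $s$ grow. ∎

### 5.3 The Original Diversity Index

After division by $m$, the index of [7] is polynomially related to ours.

**Proposition 5.3.** *Every election satisfies $\mathrm{in}(E)^2\lesssim\mathrm{div}(E)/m\lesssim\mathrm{in}(E)^{1/2}$.*

*Proof.* Let $I=\mathrm{in}(E)$ and $y=\mathrm{div}(E)$. We may assume that $y>0$. The weights $w_k$ with $\log2k\le y$ sum to $\lesssim\sqrt y$, and all other weights satisfy $w_k\le1/(k\sqrt y)$. Hence $\sqrt m\,I\lesssim\sqrt y$, which is the first inequality.

For the second one, the terms with $k<2^m$ contribute $\lesssim I$ to $y/m$. For $k\ge2^m$, we have $\kappa_k\le\kappa_{k_{N-1}}\lesssim I$ by (9). We also have $\kappa_k\le2^{-j}$ for $k\ge2^{jm}$. To see this, cut each vote into $2^j$ consecutive, possibly empty parts whose sizes differ by at most one, and sort each part in a fixed order. This leaves at most $2^{jm}$ rankings and changes at most $2^{-j}M$ pairs per vote. The sum of $1/k$ over $2^{jm}\le k<2^{(j+1)m}$ is at most $m$, so
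$$y/m\lesssim I+\sum_{j\ge1}\min(I,2^{-j})\lesssim\sqrt I.\qquad∎$$

Thus, for elections over a growing number of candidates, $\mathrm{div}(E)=o(m)$ holds exactly when $d_{\mathrm{swap}}(E,\mathrm{UN})=(\frac12-o(1))M$. This is an asymptotic counterpart of the correlation observed in [7].

**Remark 5.1.** One cannot replace $D^{\mathrm{pop}}$ by the election with one copy of each member of $D$, which is the one used in [8]. Cut a fixed ranking into blocks of about $\sqrt m$ candidates and allow all reorderings within blocks. This gives $2^{\Omega(m\log m)}$ rankings, all within $O(m^{3/2})$ swaps of the fixed one. Now add the $2^{m-1}$ rankings of the caterpillar group-separable domain. With equal weights, $\kappa_1$ tends to zero, and so does inner diversity. Yet outer diversity is at least that of the caterpillar domain, which tends to $1/2$ [6].

## 6 Richness Diversity

A *top set* of a domain $D$ is the set of the first $j$ candidates of some ranking in $D$, for $0\le j\le m$. A set $S\subseteq C$ is *shattered* if each of its subsets is the intersection of $S$ with a top set. In other words, the domain can express every approval ballot over $S$. Let $\mathrm{vc}(D)$ be the largest size of a shattered set. If $|D|\ge2$, then $\mathrm{vc}(D)\ge2$.

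We use a classical consequence of Dudley's work [5]; see [15, Section 8.3]. If a family $\mathcal F$ of subsets of $C$ has VC dimension $d\ge1$, then $\mathbb E\max_{S\in\mathcal F}\sum_{c\in S}\varepsilon_c\lesssim\sqrt{dm}$.

**Theorem 6.1.** *If $\mathrm{vc}(D)=d\ge2$, then*
$$(d/m)^2\lesssim\mathrm{out}(D)\lesssim\sqrt{d/m}.$$
*For all $2\le d\le m$, each bound is attained up to a constant factor.*

*Proof.* The vector $B(v)$ is the sum of the indicator vectors of $m-1$ top sets. So $M\cdot\mathrm{bw}(D)\lesssim m\sqrt{dm}$, and Theorem 3.1 gives the upper bound.

For the lower bound, choose $\ell=\lfloor d/2\rfloor$ disjoint pairs $(a_i,b_i)$ in a shattered set, and let $\zeta_i=(\varepsilon_{a_i}-\varepsilon_{b_i})/2$. If $v$ is chosen as a function of $\zeta$, then
$$\mathbb E[\varepsilon\cdot B(v)\mid\zeta]=\sum_i\zeta_i\big(B(v)_{a_i}-B(v)_{b_i}\big).$$
Suppose that $j$ of the $\zeta_i$ are nonzero. By shattering, some $v\in D$ ranks the $j$ candidates with coefficient $+1$ above the $j$ candidates with coefficient $-1$. The sum is then at least $j^2$. Since $\mathbb Ej^2\ge\ell^2/4$, we get $\mathrm{out}(D)\ge\mathrm{bw}(D)\gtrsim(d/m)^2$.

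For tightness, take $d$ blocks of $s$ candidates, with $ds\le m$. Allow every order of the blocks, but keep the order within each block fixed, and keep the remaining candidates in a fixed suffix. A shattered set contains no pair with a fixed order, so this domain has $\mathrm{vc}=d$. For $s=1$, its outer diversity is at most $\binom d2/M\le(d/m)^2$.

For $s=\lfloor m/d\rfloor$, let $S_i$ be the sum of the signs in block $i$. Ordering the blocks by $S_i$ gives
$$M\cdot\mathrm{bw}(D)\ge s\sum_{i<j}\mathbb E\max(S_i,S_j)\gtrsim d^2s^{3/2}\gtrsim M\sqrt{d/m}.\qquad∎$$

**Corollary 6.2.** *Let $D_2,D_3,\ldots$ be domains, with $D_m$ over $m$ candidates. The following are equivalent:*

1. *$\mathrm{out}(D_m)\to0$;*
2. *$\mathrm{in}(E_m)\to0$ for every sequence of $D_m$-elections $E_m$;*
3. *$\mathrm{div}(E_m)=o(m)$ for every such sequence;*
4. *$\mathrm{vc}(D_m)=o(m)$;*
5. *$D_m$ has $2^{o(m)}$ top sets.*

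*Proof.* The first four conditions are equivalent by (1), Theorem 5.1, Proposition 5.3, and Theorem 6.1. A domain with $\mathrm{vc}=d$ has at least $2^d$ top sets and, by the Sauer–Shelah lemma, at most $\sum_{i\le d}\binom mi$. So the last two conditions are equivalent. ∎

## 7 Analysis of Structured Domains

A ranking is *single-peaked on a graph* if each of its top sets induces a connected subgraph. Following [9], we write SP, SPOC, and SP/DF for the resulting domains when the graph is, respectively, a path, a cycle, and a path with two leaves attached to each end. A domain is *peak-pit* if every triple of candidates has a member that is never first, or one that is never last, within the triple. This class includes the single-crossing domains and Fishburn's domain (see [6]). A *$d$-dimensional Euclidean domain* places the candidates at distinct points of $\mathbb R^d$ and contains all strict rankings by distance from some point.

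**Corollary 7.1.** *The following hold for domains over $m$ candidates:*

1. *Every peak-pit domain has outer diversity $\lesssim1/\sqrt m$.*
2. *The domain single-peaked on a tree with $\ell$ leaves has outer diversity $\lesssim\sqrt{\ell/m}$.*
3. *For $1\le d\le m$, the largest outer diversity of a $d$-dimensional Euclidean domain is $\asymp\sqrt{d/m}$.*
4. *SP, SPOC, SP/DF, Fishburn's domain, maximal single-crossing domains, and Euclidean domains of any fixed dimension have outer diversity $\Theta(1/\sqrt m)$.*

*Proof.* The upper bounds follow from Theorem 6.1, once we bound $\mathrm{vc}$:

- In a shattered triple, every member is sometimes first and sometimes last. So peak-pit domains have $\mathrm{vc}\le2$.
- In a tree, no member of a shattered set lies on the path between two others. So these members are the leaves of a subtree, and $\mathrm{vc}\le\ell$.
- Arcs of a cycle shatter at most three points.
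- Euclidean top sets are cut out by balls, which shatter at most $d+1$ points of $\mathbb R^d$.

For the lower bound in the fourth claim, Lemma 4.1, (8), and (G2) give $\mathrm{out}(D)\gtrsim\mathrm{swap}(v,v')/(M\sqrt m)$ for all $v,v'\in D$. SP/DF contains two rankings that order its central path in opposite ways. Each of the other listed domains contains a ranking and its reverse.

This also covers $d=1$ in the third claim. For $d\ge2$, take the block domain from the proof of Theorem 6.1, with $s=\lfloor m/d\rfloor$. Put the $j$-th candidate of block $i$ at $(1+j\eta)e_i$, where $e_i$ is the $i$-th unit vector, and put the suffix far away along a ray. For small $\eta>0$, the points whose coordinates are the permutations of $\frac1{2d},\frac2{2d},\ldots,\frac d{2d}$ yield all its rankings. ∎

In particular, the outer diversities of SP and SPOC tend to zero. This answers a question raised in [9] and, for SP, again in [6].

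Finding a closest member of a domain can be NP-hard, as it is for the 4-alignment domain of [9]. For domains single-peaked on trees, the algorithm of [9] is exponential in the number of leaves. Borda width avoids both difficulties, at the cost of a constant factor.

**Corollary 7.2.** *Consider a class of domains for which, given $A\subseteq C$, one can find in polynomial time a member maximizing the total Borda score of $A$. Then outer diversity can be approximated within an absolute constant factor in randomized polynomial time. This applies to the 4-alignment domain and to domains single-peaked on arbitrary trees.*

*Proof.* Maximizing $\varepsilon\cdot B(v)$ amounts to maximizing the total Borda score of the candidates with sign $+1$. Fix $v_0\in D$. The variable $\max_{v\in D}\varepsilon\cdot(B(v)-B(v_0))$ takes values in $[0,2M]$ and has mean $M\cdot\mathrm{bw}(D)$. It is identically zero if $|D|=1$, and otherwise its mean is at least $1/4$, by (8). So $O(M^2)$ samples estimate the mean within a factor of two with probability at least $2/3$. Theorem 3.1 gives the first claim.

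In the 4-alignment domain, four blocks of candidates appear in a fixed sequence, and all four are ordered by one common permutation of the indices. It suffices to sort the indices by how many of their four candidates lie in $A$.

For a tree, we try every candidate as the top one. The remaining task is to schedule unit-length jobs under tree precedence constraints, minimizing total weighted completion time. This is solvable in polynomial time [10]. ∎

## 8 Conclusions

Up to constant factors, the outer diversity of a domain is a clustering cost. This suggests three choices for inner diversity: weight the rankings by popularity, aggregate the scores with weights $1/(k\sqrt{\log2k})$, and account for how the swaps are distributed among the candidates. Without the last choice, the relation is polynomial, with optimal exponent $2/3$.

The main open problem is to find good constants. For example, the ratio $\mathrm{out}(D)/\mathrm{bw}(D)$ equals $2$ for the domain of all rankings, and we do not know whether it can be larger. It would also be useful to test the trimmed index experimentally on elections with few candidates.

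## A Proof of Proposition 4.3

For a finite set $T\subseteq\mathbb R^d$, let $b(T)=\mathbb E\max_{t\in T}\varepsilon\cdot t$. The following statement combines [2, Theorem 1.1] with the majorizing measure theorem [14], in the form given in [2, Eq. (1)].

**Theorem A.1 (Bednorz–Latała, Talagrand).** *For every nonempty finite $T\subseteq\mathbb R^d$, there are a map $z\colon T\to\mathbb R^d$ and nonempty sets $A_n\subseteq\mathbb R^d$, with $|A_0|=1$ and $|A_n|\le2^{2^n}$, such that every $t\in T$ satisfies*
$$\|t-z(t)\|_1+\sum_{n\ge0}2^{n/2}\min_{a\in A_n}\|z(t)-a\|_2\lesssim b(T).$$

We first restate it with trimmed norms and with centers taken from $T$.

**Lemma A.2.** *For every nonempty finite $T\subseteq\mathbb R^d$, there are nonempty sets $R_n\subseteq T$ with $|R_n|\le k_n$ such that every $t\in T$ satisfies*
$$\sum_{n\ge0}2^{n/2}\min_{r\in R_n}\|t-r\|_{(p_n)}\lesssim b(T).$$

*Proof.* Let $\alpha_n(t)=\min_{a\in A_n}\|t-a\|_{(p_n)}$. We have
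$$\|t-a\|_{(p_n)}\le\|t-z(t)\|_{(p_n)}+\|z(t)-a\|_2 .$$
So Theorem A.1 and Lemma 3.2 give $\sum_n2^{n/2}\alpha_n(t)\lesssim b(T)$.

For each $a\in A_n$, choose $r_a\in T$ minimizing $\|r_a-a\|_{(p_n)}$. Then $\|t-r_a\|_{(2p_n)}\le2\|t-a\|_{(p_n)}$ for all $t\in T$. Put $R_{n+1}=\{r_a:a\in A_n\}$ and $R_0=R_1$. These sets have the required sizes, because $|A_0|=1$ and $2^{2^n}\le k_{n+1}$. Since $2p_n\le p_{n+1}$, the minimum at level $n+1$ is at most $2\alpha_n(t)$. Since $p_0=0$, the minimum at level $0$ is at most $2\alpha_0(t)$. ∎

*Proof of Proposition 4.3.* By linear programming duality for the optimal coupling, there is a function $f\colon T\to\mathbb R$ such that $\mathbb Ef(t)+\mathbb Eg(\varepsilon)=\beta$, where
$$g(\varepsilon)=\max_{x\in T}\big(\varepsilon\cdot x-f(x)\big).$$
Adding a constant to $f$, we may assume that $\mathbb Eg(\varepsilon)=0$ and $\mathbb Ef(t)=\beta$. Averaging $f(x)\ge\varepsilon\cdot x-g(\varepsilon)$ over $\varepsilon$ shows that $f\ge0$.

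Some point of $T$ has $f\le\beta$. We translate $T$ so that this point is $0$, which changes neither $\beta$ nor $\mathbb Eg(\varepsilon)$. Then $Y(\varepsilon)=\beta+g(\varepsilon)$ is nonnegative, has mean $\beta$, and satisfies
$$\varepsilon\cdot x\le f(x)+Y(\varepsilon)\qquad\text{for all }x\in T.\tag{10}$$

For $i\ge1$, let $T_i=\{x\in T:f(x)\le2^i\beta\}$, and note that $0\in T_i$. We will cluster each $T_i$ using only the center $0$ at its low levels, so that the clusterings can be merged.

Let $U_i\subseteq(\mathbb R^d)^{2^i}$ consist of the vectors that have a member of $T_i$ in one of the $2^i$ blocks and zeros elsewhere. Let $\varepsilon^{(j)}$ denote the signs in block $j$. By (10),
$$b(U_i)\le2^i\beta+\sum_{j=1}^{2^i}\mathbb E\,Y(\varepsilon^{(j)})=2^{i+1}\beta .$$
Apply Lemma A.2 to $U_i$. Call a level $n$ *low* if $p_{n+1}\le i$. Level $0$ is low. If $n'$ is the highest low level, then the number of centers at low levels is less than $2k_{n'}\le k_{n'+1}\le2^i$. Each center is nonzero in at most one block, so there is a block in which all these centers vanish.

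We project the centers of all levels onto this block. Projection does not increase trimmed norms. So we obtain sets $R_{i,n}\subseteq T_i$ with $|R_{i,n}|\le k_n$, such that $R_{i,n}=\{0\}$ whenever $i\ge p_{n+1}$, and
$$\sum_{n\ge0}2^{n/2}\min_{r\in R_{i,n}}\|x-r\|_{(p_n)}\lesssim2^i\beta\qquad\text{for all }x\in T_i.\tag{11}$$

Let $R'_n=\bigcup_{i\ge1}R_{i,n}$. Then $R'_0=\{0\}$ and $|R'_n|\le p_{n+1}k_n\le k_{n+1}$. Put $R_0=R'_0$ and $R_{n+1}=R'_n$. This shift of levels increases the sum in (11) by a factor of at most $1+\sqrt2$.

For $x\in T$, the least $i\ge1$ with $x\in T_i$ satisfies $2^i\beta\le2\beta+2f(x)$. (If $\beta=0$, then $f=0$ and $i=1$.) Hence
$$\sum_{n\ge0}2^{n/2}\min_{r\in R_n}\|x-r\|_{(p_n)}\lesssim\beta+f(x).$$
Taking $x=t$ and using $\mathbb Ef(t)=\beta$ completes the proof. ∎
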